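# Limiting Values of a Randomized Penalty Algorithm for Convex Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Summary.** Tadić, Meyn and Tempo solve semi-infinite programs by penalizing one sampled constraint per gradient step, and prove convergence on the event that the iterates stay bounded. We ask what value their algorithm computes when boundedness is not assumed. We consider solvable convex programs with Lipschitz gradients, the quadratic penalty, step sizes proportional to $n^{-\alpha}$ with $1/2<\alpha<1$, and penalty parameters $\delta_n$ obeying monotonicity and square-summability conditions. We give a necessary and sufficient condition for almost sure convergence to the optimal value.

For Slater programs whose constraints are Lipschitz in an index drawn from a density bounded below on a $q$-dimensional cube, the algorithm succeeds on the whole class exactly when $\delta_n/n^{q(1-\alpha)/2}\to\infty$. This can be arranged if and only if $\alpha>(q+1)/(q+2)$.

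For globally subanalytic data, a bounded density on the cube, and definable penalty parameters, the objective values have a deterministic limit, possibly $-\infty$, which we identify. As the growth exponent of $\delta_n$ increases, this limit crosses the duality gap in finitely many steps. Every value in the gap is the limit for suitable gains.

**Keywords and phrases:** Semi-infinite programming, randomized algorithms, penalty methods, duality gap, stochastic approximation, o-minimal structures.

## 1 Introduction

This paper concerns the semi-infinite program

$$\text{Minimize } f(x)\quad\text{subject to } g(x,y)\le 0,\ \ \forall y\in\mathcal Y, \tag{1}$$

where $x\in\mathbb R^p$ and $\mathcal Y\subseteq\mathbb R^q$. Tadić, Meyn and Tempo [17] replace its constraints by the single equation $\mathsf E\,\ell(x,Y)=0$, where $Y$ is a random index and $\ell$ penalizes violations. We use their quadratic choice $\ell=(\max\{0,g\})^2$. Their algorithm draws independent copies $Y_n$ of $Y$ and sets

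$$X_{n+1}=X_n-\gamma_n\big(\nabla f(X_n)+\delta_n\nabla_x\ell(X_n,Y_n)\big),\quad n\ge1, \tag{2}$$

with $\delta_n\uparrow\infty$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2\delta_n^2<\infty$. For convex problems, Theorem 4 of [17] says that the iterates approach the solution set on the event that they are bounded.

That theorem needs no constraint qualification and no lower bound on the growth of $\delta_n$. Yet the reformulated problem can have a duality gap, even when (1) has a Slater point. Which value does the algorithm then compute?

Consider the linear program

$$\text{Minimize } x_1\quad\text{subject to } -x_1-yx_2\le0,\ \ \forall y\in(0,1), \tag{3}$$

whose optimal value is $0$. Take $Y$ uniform, $\gamma_n=n^{-3/4}$ and $\delta_n=n^\beta$. Every $\beta\in(0,1/4)$ satisfies the conditions of [17]. Our results show that, with probability one (w.p.1) and from every starting point,

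$$\lim_{n\to\infty} f(X_n)=\begin{cases}-\infty,&\beta<1/8,\\ -2/\sqrt[3]{3},&\beta=1/8,\\ 0,&\beta>1/8.\end{cases}$$

In the last case the algorithm finds the optimal value, although every program formed from finitely many of the constraints is unbounded below.

The explanation is that the finite speed of the iterates acts as a regularizer. Let $t_n\sim\sum_{k\le n}\gamma_k$. In the variables $X_n/\sqrt{t_n}$, recursion (2) is a stochastic gradient method for the penalized objective plus a term asymptotic to $\|x\|^2/(4t_n)$. The competition between this term and the penalty determines the limit.

Earlier convergence results of this type use hypotheses that remove the difficulty. Methods with sampled constraints have been analyzed under an error bound [6, 13] or the existence of a dual solution [9]. For deterministic penalty dynamics the standard hypothesis is the summability condition of Attouch and Czarnecki [3]; see [4, 14] for algorithms. Even its weaker form in [1] forces the duality gap to vanish.

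Less is known when there is a gap. Ryu, Liu and Yin [16] give numerical evidence that Douglas–Rachford splitting then fails. The closest work we know is by Tsuchiya, Lourenço, Muramatsu and Okuno [18, 19]. They perturb a semidefinite program along rays, show that the limiting values lie in the gap, and apply this to interior-point methods. Their limits fill a finite gap when both singularity degrees are one, but can be discontinuous otherwise. Theorems 3 and 4 below concern the last iterate of a stochastic first-order method. They allow infinite gaps, need no counterpart of the singularity-degree condition, and account for the entire gap.

Several ideas in the proofs have precedents. Attraction to a path of minimizers appears in [2], and the comparison of gradient descent with a regularization path in [12]. The rescaling is borrowed from similarity variables for parabolic equations [10].

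Section 2 describes the duality gap and a family of regularized problems. Section 3 states the results on the algorithm, and their proofs are collected in the Appendix.

## 2 Semi-Infinite Programs with a Duality Gap

### 2.1 The stochastic representation and its dual value

The index set $\mathcal Y$ is $\mathbb R^q$, as in [17], or its homeomorphic copy $(0,1)^q$. The law $\mu$ of $Y$ has full support, and $g(x,\cdot)$ is continuous for each $x$. Write $D$ for the feasible set of (1), $\eta^*$ for its optimal value, and $D^*$ for its solution set. Put

$$\psi(x)=\int\ell(x,y)\,\mu(dy).$$

Then $D=\{\psi=0\}$ by [17, Theorem 1]. Two assumptions are in force throughout.

**A1** *The functions $f$ and $g(\cdot,y)$ are convex. The functions $f$ and $\ell(\cdot,y)$ have $L$-Lipschitz gradients, with $L$ independent of $y$.*

**A2** *$D^*$ is non-empty.*

The conditions on $g$ in A1 hold if $g(x,y)=a(y)^Tx+b(y)$ with $a$ and $b$ bounded. Any linear system can be normalized in this way. They also hold if $g(x,y)$ is the distance from $A(y)x+b(y)$ to a closed convex set, with $A$ bounded. This covers families of linear matrix inequalities.

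Assumption A2 allows $D^*$ to be unbounded. *We place the origin at a point of $D^*$. In all proofs we also subtract a constant from $f$, so that $\eta^*=f(0)=0$.* Since $\ell(0,y)=0$ and $\nabla_x\ell(0,y)=0$, we have $\ell(x,y)\le L\|x\|^2/2$. In particular, $\psi$ is finite and may be differentiated under the integral.

The Lagrangian dual value of minimizing $f$ subject to $\psi=0$ is

$$\eta_0=\sup_{\delta>0}\,\inf_x\,\{f(x)+\delta\psi(x)\}\in[-\infty,\eta^*]. \tag{4}$$

By the *duality gap* we mean the interval $[\eta_0,\eta^*]$.

### 2.2 Regularized penalty problems

For $\delta,\varepsilon>0$, let $z(\delta,\varepsilon)$ and $m(\delta,\varepsilon)$ be the minimizer and the minimum of

$$f(x)+\delta\psi(x)+\varepsilon\|x\|^2. \tag{5}$$

**Lemma 1.** *Let $\eta^*=0$. Fix $\delta,\varepsilon>0$, and write $z=z(\delta,\varepsilon)$, $m=m(\delta,\varepsilon)$, $N(x)=(\delta\psi(x)+\varepsilon\|x\|^2)^{1/2}$ and $H=f+N^2$.*

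(a) *$H(x)-m\ge\max\{\varepsilon\|x-z\|^2,\ (N(x)-N(z))^2\}$ for all $x$.*

(b) *$N(z)^2\le|m|$ and $2m\le f(z)\le m\le0$. Moreover, $N(x)^2\le2|m|+2(H(x)-m)$ for all $x$.*

(c) *If $K\ge1$, $\delta'\le K\delta$ and $\varepsilon'\le K\varepsilon$, then $|m|\le K|m(\delta',\varepsilon')|$.*

(d) *If $f(z)\le u<0$, then some $x$ satisfies $f(x)\le u$ and $N(x)^2\le|u|/2$.*

(e) *If $\eta_0<u<0$, then $\inf\{\psi(x):f(x)\le u\}=0$.*

*Proof.* The function $\sqrt\psi$ is convex, because it is the $L^2(\mu)$ norm of $\max\{0,g(x,\cdot)\}$. Hence, for $0<s<1$,

$$m\le H((1-s)z+sx)\le(1-s)m+sH(x)-s(1-s)Q,$$

where $Q=\delta(\sqrt{\psi(x)}-\sqrt{\psi(z)})^2+\varepsilon\|x-z\|^2$. Dividing by $s$ and letting $s\to0$ gives $H(x)-m\ge Q$. The triangle inequality gives $Q\ge(N(x)-N(z))^2$, which proves (a). Taking $x=0$ gives $N(z)^2\le -m$, and the rest of (b) follows.

For $s\in[0,1]$, convexity gives $f(sz)\le sf(z)$ and $N(sz)\le sN(z)$. With $s=1/K$ we obtain $m(\delta',\varepsilon')\le f(sz)+KN(sz)^2\le m/K$, which is (c). By (b), $N(z)^2\le|f(z)|/2$, so $x=sz$ with $s=u/f(z)$ proves (d).

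Finally, let $\eta_0<u<0$. For each $\delta$ we have $m(\delta,\varepsilon)\le u$ when $\varepsilon$ is small. Then (d) supplies a point with $f\le u$ and $\psi\le|u|/\delta$. ∎

For linear programs, $\eta_0$ is the value found by the scenario approach [5]. This is a sampled version of the classical link between duality and discretization [11].

**Proposition 1.** *Let $f$ be affine and $g(x,y)=a(y)^Tx+b(y)$, with $a,b$ bounded. Then the values $\inf\{f(x):g(x,Y_k)\le0,\ k\le n\}$ increase to $\eta_0$ w.p.1.*

*Proof.* The values are non-decreasing and at most $0$. If $\eta_0<u<0$, Lemma 1(e) gives points $x_j$ with $f(x_j)\le u$ and $\sum_j\psi(x_j)<\infty$. Thus, w.p.1, $\ell(x_j,Y_k)\to0$ as $j\to\infty$ for every $k$. By Farkas' lemma, a finite linear system that is solvable to arbitrary accuracy is solvable. All the values are therefore at most $u$, and hence at most $\eta_0$.

Conversely, suppose that $w=\inf(f+\delta\psi)>-\infty$. Put $x_j=z(\delta,1/j)$ and $\nu_j=2\delta\max\{0,g(x_j,\cdot)\}$. By Lemma 1(b), $\nu_j$ is bounded in $L^2(\mu)$ and $x_j/j\to0$. Stationarity gives

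$$\nabla f+\int\nu_ja\,d\mu=-\frac{2x_j}{j},\qquad \int\nu_jb\,d\mu=f(x_j)+2\delta\psi(x_j)+\frac{2\|x_j\|^2}{j}\ge w.$$

A weak cluster point $\nu\ge0$ therefore satisfies $\int\nu a\,d\mu=-\nabla f$ and $\int\nu b\,d\mu\ge w$.

The mean of $Z_k=\nu(Y_k)(a(Y_k),b(Y_k))$ lies in the relative interior of the convex hull of its support. W.p.1 the $Z_k$ are dense in that support, so the mean is a convex combination of finitely many of them. Any $x$ satisfying the corresponding constraints has $-f(x)+\int\nu b\,d\mu\le0$, and so $f(x)\ge w$. Now let $\delta\to\infty$ through the integers. ∎

## 3 Limiting Values of the Algorithm

Let $\{X_n\}$ be generated by (2) from an arbitrary deterministic $X_1$. Sections 3.1 and 3.2 use the following assumption on the gains.

**A3** *$\gamma_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $1/2<\alpha<1$. The numbers $\delta_n>0$ satisfy $\delta_n\to\infty$ and $\sum\gamma_n^2\delta_n^2<\infty$. For large $n$, $\delta_n$ is non-decreasing and $\gamma_n\delta_n$ is non-increasing.*

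For $\delta_n$ proportional to $n^\beta$, this means $0<\beta<\alpha-1/2$, the same range as in [17]. The iterates will be compared with the deterministic path

$$z_n=z\Big(\delta_n,\frac1{4t_n}\Big),\qquad t_n=\frac{\gamma\,n^{1-\alpha}}{1-\alpha}. \tag{6}$$

### 3.1 Convergence to the Optimal Value

**Theorem 1.** *Let A1–A3 hold.*

(i) *If $f(z_n)\to\eta^*$, then $f(X_n)\to\eta^*$ and $\delta_n\psi(X_n)\to0$ w.p.1.*

(ii) *Otherwise, $\liminf_n f(X_n)<\eta^*$ and $\sup_n\|X_n\|=\infty$ w.p.1.*

In case (ii), the event on which [17, Theorem 4] applies has probability zero. The criterion can be made explicit for the following class of programs.

**B1** *Some $\bar x$ satisfies $\sup_yg(\bar x,y)<0$.*

**B2** *$\mathcal Y=(0,1)^q$, and $\mu$ has a density bounded away from zero. For some $L'>0$, $|g(x,y)-g(x,y')|\le L'(1+\|x\|)\|y-y'\|$ for all $x,y,y'$.*

Assumption B1 is Slater's condition. The inequality in B2 holds for linear constraints with Lipschitz coefficients. The hardest member of this class turns out to be the $q$-dimensional version of (3):

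$$f(x)=x_1,\qquad g(x,y)=-x_1-(y_1+\dots+y_q)x_2,\qquad\mu\text{ uniform}. \tag{7}$$

Here $\eta^*=0$ and $D^*=\{0\}\times[0,\infty)$. Integration over a simplex gives

$$\psi(-s,x_2)=\frac{2}{(q+2)!}\,\frac{s^{q+2}}{x_2^{\,q}},\qquad0<s\le x_2, \tag{8}$$

so $\eta_0=-\infty$.

**Theorem 2.** *Fix $q\ge1$ and gains satisfying A3. If*

$$\delta_n/t_n^{q/2}\to\infty, \tag{9}$$

*then $f(X_n)\to\eta^*$ and $\delta_n\psi(X_n)\to0$ w.p.1 for every program satisfying A1, A2, B1 and B2. If (9) fails, then $\liminf_nf(X_n)<\eta^*$ w.p.1 for the program (7).*

*For given $\alpha\in(1/2,1)$, penalty parameters satisfying both A3 and (9) exist if and only if $\alpha>(q+1)/(q+2)$.*

Thus the dimension of the index set, which is absent from the gain conditions of [17], restricts the step sizes that can be used. Theorems 1 and 2 are proved in the Appendix.

### 3.2 Limits inside the Duality Gap

To identify the limit when it is not optimal, we exclude oscillating data. Below, *subanalytic* means globally subanalytic, and *definable* means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$; see [8].

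**C1** *$\mathcal Y=(0,1)^q$, $\mu$ has a bounded density $\pi$, and $f,g,\pi$ are subanalytic.*

**C2** *For large $n$, $\delta_n=\delta(n)$ with $\delta(\cdot)$ definable.*

Every semialgebraic function is subanalytic. Assumption C2 allows any expression built from $n$ and real constants by arithmetic operations, $\exp$ and $\log$. Neither B1 nor B2 is assumed.

**Theorem 3.** *Let A1–A3, C1 and C2 hold. Then $\Lambda=\lim_nf(z_n)$ exists in $[\eta_0,\eta^*]$, and*

$$\lim_{n\to\infty}f(X_n)=\Lambda\quad\text{w.p.1}.$$

*If $\Lambda>-\infty$, then also $\psi(X_n)\to0$ and $\|X_n-z_n\|=o(\sqrt{t_n})$ w.p.1.*

When $-\infty<\Lambda<\eta^*$, the objective settles and the mean squared violation vanishes, but the value is wrong. Independent runs all return the same wrong value.

Under A3 and C2, the *growth exponent* $\kappa=\lim_n\log\delta_n/\log t_n$ exists in $[0,\infty)$. For $\delta_n=n^\beta$ it equals $\beta/(1-\alpha)$.

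**Theorem 4.** *Let A1, A2 and C1 hold, and suppose that $\eta_0<\eta^*$. There are finitely many levels $\eta_0=v_0<v_1<\dots<v_J=\eta^*$ and rational numbers $0<\kappa_1<\dots<\kappa_J$ such that, for $v_{j-1}<u<v_j$,*

$$\min\{\psi(x):f(x)\le u,\ \|x\|^2\le R\}=R^{-\kappa_j+o(1)},\qquad R\to\infty. \tag{10}$$

*For all gains satisfying A3 and C2,*

$$\Lambda=\begin{cases}\eta_0,&\kappa<\kappa_1,\\ v_j,&\kappa_j<\kappa<\kappa_{j+1},\\ \eta^*,&\kappa>\kappa_J,\end{cases}$$

*and $\Lambda\in[v_{j-1},v_j]$ if $\kappa=\kappa_j$. If $(\alpha-1/2)/(1-\alpha)>\kappa_J$, then every $v\in[\eta_0,\eta^*]$ equals $\Lambda$ for some penalty parameters satisfying A3 and C2.*

Proofs of Theorems 3 and 4 are also in the Appendix. For a linear program covered by Proposition 1 and Theorem 4, slowly growing penalties reproduce the scenario limit, while sufficiently fast ones recover the true value.

*Example 1.* For (7), the function $\psi$ is non-increasing in both coordinates. Formula (8) then gives $J=1$ and $\kappa_1=q/2$. Let $\alpha>(q+1)/(q+2)$ and $\delta_n=\lambda t_n^{q/2}$. In the coordinates $x=(-s,\xi\sqrt{t_n})$, the convex functions defining $z_n$ converge locally uniformly on $(0,\infty)^2$ to

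$$-s+\frac{2\lambda}{(q+2)!}\,\frac{s^{q+2}}{\xi^q}+\frac{\xi^2}4.$$

This function has a unique minimizer in the open quadrant, so the minimizers converge to it. Stationarity gives $\xi^2=2qs/(q+2)$ and

$$\Lambda=-\left(\frac{(q+1)!}{2\lambda}\right)^{2/(q+2)}\left(\frac{2q}{q+2}\right)^{q/(q+2)}.$$

The critical case in the Introduction is $q=1$, $\lambda=1/2$.

*Example 2.* Any finite levels $v_j$ and rational exponents $\kappa_j$, ordered as in Theorem 4, can occur. Take variables $x_j,x_j'$ for $j\le J$, a uniform index in $(0,1)$, and

$$f=v_J+\sum_j(v_j-v_{j-1})\big((1+x_j)^2-1\big),\qquad g=\Big(\sum_j\max\{0,-x_j-y^{1/(2\kappa_j)}x_j'\}^2\Big)^{1/2}.$$

Recursion (2) splits into $J$ planar recursions. In the $j$th, $\psi(-s,x')$ is a constant times $s^{2+2\kappa_j}(x')^{-2\kappa_j}$ for $0<s\le x'$. This block therefore contributes $-(v_j-v_{j-1})$ to the limit when $\kappa<\kappa_j$, and $0$ when $\kappa>\kappa_j$.

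### 3.3 Harmonic Step Sizes

Example 2 shows that no gains satisfying A3 and C2 work for all subanalytic programs. The endpoint $\alpha=1$ behaves differently, because $\delta_n$ can then grow exponentially in $\sum_{k\le n}\gamma_k$. A standard summability argument in the spirit of [1, 3] gives the following complement.

**Proposition 2.** *Let A1 and A2 hold, together with either B1–B2 or C1. If $\gamma_n=\gamma/n$ and $\delta_n=bn^\beta$, with $\gamma,b>0$ and $0<\beta<1/2$, then $X_n$ converges w.p.1 to a point of $D^*$.*

## 4 Conclusion

When the stochastic representation has a duality gap, the gains of algorithm (2) determine which value it computes. One deterministic regularization path decides whether that value is optimal, and identifies it for subanalytic data and definable gains. For the Slater programs of Theorem 2, the sharp threshold for the penalty is $t_n^{q/2}$.

The analysis uses the quadratic penalty and globally Lipschitz gradients. The other penalty functions allowed in [17] are not treated, and no rate for the convergence of $f(X_n)$ is obtained.

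## Appendix

Write $F_n=f+\delta_n\psi$, $\tau_n=\gamma_n\delta_n$, $m_n=m(\delta_n,1/(4t_n))$ and $I_n=\{k:n/2\le k<n\}$. Conditional expectation given $Y_1,\dots,Y_{n-1}$ is denoted by $\mathsf E_n$. The positive constants $c,C$ may change from line to line, and inequalities involving $n$ are asserted for large $n$. The symbol $\rho_n$ denotes the terms of a series that converges w.p.1, not always the same series.

Recursion (2) reads $X_{n+1}=X_n-\gamma_n(\nabla F_n(X_n)+W_n)$, where $W_n=\delta_n(\nabla_x\ell(X_n,Y_n)-\nabla\psi(X_n))$ and $\mathsf E_nW_n=0$. Since $\ell\ge0$, A1 gives $\|\nabla_x\ell\|^2\le2L\ell$. It also gives $\|\nabla_x\ell\|\le L\|x\|$. Therefore

$$\|W_n\|\le2L\delta_n\|X_n\|,\qquad\mathsf E_n\|W_n\|^2\le2L\delta_n^2\psi(X_n),\qquad\|X_{n+1}-X_n\|\le C\tau_n(1+\|X_n\|). \tag{11}$$

Each $X_n$ is a bounded random variable, so all expectations below are finite.

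### Proof of Theorem 1

We use a rescaling general enough to serve for Theorem 3 as well. Let $S_n>0$ be deterministic, with $1\le S_{n+1}/S_n\le t_{n+1}/t_n$ for large $n$. Define

$$r_n=\sqrt{t_nS_n},\qquad\xi_n=\frac{X_n}{r_n},\qquad\varepsilon_n=\frac{r_{n+1}-r_n}{2\gamma_nr_n},\qquad H_n(x)=F_n(x)+\varepsilon_n\|x\|^2.$$

Let $\hat z_n$ and $\hat m_n$ be the minimizer and minimum of $H_n$, and put $h_n=\nabla H_n(X_n)$.

Since $t_n/\gamma_n=n/(1-\alpha)$, we have $c\le\varepsilon_nt_n\le C$. If $S_n\equiv1$, then $4\varepsilon_nt_n\to1$ and $\varepsilon_n$ is eventually decreasing. The definition of $\varepsilon_n$, together with (11), gives

$$\xi_{n+1}=\xi_n-\frac{\gamma_n}{r_{n+1}}(h_n+W_n),\qquad\|\xi_{n+1}-\xi_n\|\le C\tau_n(1+\|\xi_n\|). \tag{12}$$

**Lemma 2.** *Fix $\zeta\in\mathbb R^p$, and put $U_n=\|\xi_n-\zeta\|^2$ and $V_n=\log(1+U_n)$. There are numbers $\theta_n\in[c/n,C/n]$ such that*

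$$V_{n+1}\le V_n-\theta_n\frac{(X_n-r_n\zeta)^Th_n}{S_n(1+U_n)}+\rho_n.$$

*Proof.* Use $V_{n+1}-V_n\le(U_{n+1}-U_n)/(1+U_n)$ and expand the square using (12). This gives the claim with $\theta_n=2\gamma_nS_n/(r_nr_{n+1})$ and

$$\rho_n=-\frac{2\gamma_n(\xi_n-\zeta)^TW_n}{r_{n+1}(1+U_n)}+\frac{\|\xi_{n+1}-\xi_n\|^2}{1+U_n}.$$

The first term is a martingale difference bounded by $C\tau_n$, and the second is at most $C\tau_n^2$. Since $\sum\tau_n^2<\infty$, both series converge w.p.1. ∎

**Lemma 3.** *Suppose that $\varepsilon_n$ is eventually non-increasing, $\hat m_n/S_n$ has a finite limit, and $\hat z_n/r_n\to\zeta$. Then, w.p.1,*

$$G_n:=\frac{H_n(X_n)-\hat m_n}{S_n}\to0\qquad\text{and}\qquad\xi_n\to\zeta.$$

*Proof. Step 1: an energy inequality.* Choose $K$ with $K\ge1+|\hat m_n|/S_n$ for large $n$. Put $P_n(x)=K+H_n(x)/S_n\ge1$ and $P_n=P_n(X_n)$, so that $1+G_n\le P_n\le K+G_n$. Lemma 1(b) gives

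$$\delta_n\psi(x)+\varepsilon_n\|x\|^2\le CS_nP_n(x). \tag{13}$$

By A3, $\delta_{n+1}/\delta_n\le\gamma_n/\gamma_{n+1}\le1+1/n$, and hence $H_{n+1}\le H_n+\delta_n\psi/n$. Also $1\le S_{n+1}/S_n\le1+1/n$ and $H_n/S_n\ge-K$. With (13), these facts yield

$$P_{n+1}(x)\le(1+C/n)P_n(x). \tag{14}$$

The gradient of $H_n$ is $C\delta_n$-Lipschitz, and $X_{n+1}-X_n=-\gamma_n(h_n-2\varepsilon_nX_n+W_n)$. Since $\tau_n\to0$, Taylor's formula and Young's inequality give

$$H_n(X_{n+1})\le H_n(X_n)-\frac{\gamma_n}2\|h_n\|^2+C\gamma_n\varepsilon_n^2\|X_n\|^2-\gamma_nh_n^TW_n+C\tau_n\gamma_n\|W_n\|^2.$$

Set

$$A_n=\frac{\gamma_n\|h_n\|^2}{S_nP_n},\qquad M_n=-\frac{\gamma_nh_n^TW_n}{S_nP_n},\qquad R_n=\frac{C\tau_n\gamma_n\|W_n\|^2}{S_nP_n}.$$

Divide the preceding inequality by $S_nP_n$. Using (13), (14), $\gamma_n\varepsilon_n\le C/n$ and $\log s\le s-1$, we obtain

$$\log P_{n+1}\le\log P_n-A_n/2+C/n+M_n+R_n. \tag{15}$$

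By (11) and (13),

$$\mathsf E_nM_n=0,\qquad\mathsf E_nM_n^2\le C\tau_nA_n,\qquad\mathsf E_nR_n\le C\tau_n^2.$$

Multiply (15) by $\tau_n$ and take expectations. Because $\tau_n$ is non-increasing and $\log P_{n+1}\ge0$, the sum telescopes. Since $\sum\tau_n/n<\infty$, it follows that $\sum\tau_n\mathsf EA_n<\infty$. Hence $\sum M_n$ converges w.p.1, as does $\sum R_n$. Thus

$$\log P_{n+1}\le\log P_n-A_n/2+C/n+\rho_n. \tag{16}$$

*Step 2: boundedness.* Convexity gives $(X_n-\hat z_n)^Th_n\ge S_nG_n$. Furthermore,

$$r_n\|h_n\|/S_n\le C\sqrt{nA_nP_n}\le C(nA_n+K+G_n).$$

Since $\hat z_n/r_n\to\zeta$, Lemma 2 yields a deterministic sequence $e_n\to0$ such that

$$V_{n+1}\le V_n-\frac{c\,G_n}{n(1+U_n)}+e_n\Big(A_n+\frac1n\Big)+\rho_n. \tag{17}$$

Lemma 1(a) gives $G_n\ge c\|\xi_n-\hat z_n/r_n\|^2$, so

$$V_n\le U_n\le CG_n+o(1). \tag{18}$$

Let $B_n=V_n+\nu\log P_n$, with $\nu>0$. Once $e_n\le\nu/2$, inequalities (16) and (17) give

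$$B_{n+1}\le B_n+\frac1n\Big(C\nu-\frac{c\,G_n}{1+U_n}\Big)+\rho_n.$$

By (18), we can choose $\nu$ so small that the bracket is negative whenever $G_n\ge1$. Whenever $G_n<1$, we have $B_n\le C$. Sum from the last earlier index with $G_k<1$, or from a fixed large index if there is none. This shows that $B_n$ is bounded w.p.1. Hence so are $U_n$ and $P_n$.

*Step 3: convergence.* Fix a sample path on which these conclusions hold. Constants may now depend on the path. By (16), $\sum_{k\in I_n}A_k=O(1)$. Summing (17) therefore gives, uniformly in $j\in I_n$,

$$V_n+c\sum_{k=j}^{n-1}\frac{G_k}k\le V_j+o(1). \tag{19}$$

Together with (18), this implies $V_n\le CG_k+o(1)$ uniformly in $k\in I_n$. Substituting this into (19) with $j=\lceil n/2\rceil$ gives $(1+c)V_n\le V_{\lceil n/2\rceil}+o(1)$. Since $V_n$ is bounded, $V_n\to0$. Then (19) gives $\sum_{k\in I_n}G_k/k\to0$.

Fix $s\in(0,1/2)$. The last limit provides indices $k_n\in[(1-s)n,n)$ with $G_{k_n}\to0$. By (16), $\log P_n\le\log P_{k_n}+Cs+o(1)$. Now $P_n-G_n=K+\hat m_n/S_n$ tends to a limit $P\ge1$. Therefore $P+\limsup_nG_n\le Pe^{Cs}$. Letting $s\to0$ finishes the proof. ∎

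*Proof of Theorem 1.* Take $S_n\equiv1$ and $\zeta=0$.

(i) If $f(z_n)\to0$, Lemma 1(b,c) gives $\hat m_n\to0$ and $\hat z_n/r_n\to0$. Lemma 3 shows that $H_n(X_n)\to0$ w.p.1. By Lemma 1(b), $\delta_n\psi(X_n)+\varepsilon_n\|X_n\|^2\to0$, and hence $f(X_n)\to0$.

(ii) Let $\Omega_0=\{\liminf_nF_n(X_n)\ge0\}$. This event contains $\{\liminf_nf(X_n)\ge0\}$. It also contains $\{\sup_n\|X_n\|<\infty\}$, since a bounded subsequence with $F_n(X_n)\le u<0$ would have a feasible cluster point with $f\le u$. It suffices to show that $\Omega_0$ is null.

On $\Omega_0$ we have $X_n^Th_n\ge H_n(X_n)\ge cU_n-o(1)$. Fix $s>0$. For large $n$, the drift term in Lemma 2 is at most $-c_s/n$ whenever $U_n\ge s$, for some $c_s>0$, and it is always at most $o(1)$. Hence $U_n<s$ infinitely often. Summing from the last such index gives $\limsup_nV_n\le\log(1+s)$. Therefore $\|X_n\|=o(\sqrt{t_n})$ w.p.1 on $\Omega_0$.

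By hypothesis, there is $u<0$ with $f(z_n)\le u$ for infinitely many $n$. For these $n$, Lemma 1(d) gives points $x_n$ with $F_n(x_n)\le u/2$ and $\|x_n\|^2\le2|u|t_n$. Since $F_k\le F_n$ for $k\in I_n$, on $\Omega_0$ we eventually have

$$(X_k-x_n)^T\nabla F_k(X_k)\ge F_k(X_k)-F_k(x_n)\ge|u|/4,\qquad k\in I_n.$$

Consequently,

$$\begin{aligned}\frac{|u|}2\sum_{k\in I_n}\gamma_k\le{}&\|X_{\lceil n/2\rceil}-x_n\|^2-\|X_n-x_n\|^2+\sum_{k\in I_n}\|X_{k+1}-X_k\|^2\\&-2\sum_{k\in I_n}\gamma_k(X_k-x_n)^TW_k.\end{aligned} \tag{20}$$

The difference of squared distances is $o(t_n)$. By (11), so is the first sum on the right.

The martingales $\sum\gamma_kX_k^TW_k/t_k$ and $\sum\gamma_kW_k/\sqrt{t_k}$ have increments bounded by $C\tau_k(1+\|\xi_k\|^2)$. Their conditional variances are thus summable w.p.1 on $\Omega_0$, so they converge w.p.1 there. By Kronecker's lemma, the last sum in (20) is also $o(t_n)$. The left side of (20) is at least $ct_n$. Hence $\Omega_0$ is null. ∎

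### Proof of Theorem 2

**Lemma 4.** *Let B1 and B2 hold, and fix $s_0>0$. There is $c>0$ such that $f(x)\le-s$ and $0<s\le s_0$ imply*

$$\psi(x)\ge c\,s^{q+2}(1+\|x\|)^{-q}.$$

*Proof.* The function $\bar g(x)=\sup_yg(x,y)$ is finite and convex. By Slater's condition, there is a multiplier $\nu\ge0$ with $f+\nu\bar g\ge0$ everywhere. If $f(x)\le-s$, then $\nu>0$ and $g(x,y)\ge s/(2\nu)$ for some $y$. By B2, $g(x,\cdot)\ge s/(4\nu)$ within distance $s/(4\nu L'(1+\|x\|))$ of $y$. The part of this ball inside the cube has $\mu$-measure at least $c\,s^q(1+\|x\|)^{-q}$. ∎

*Proof of Theorem 2.* Suppose that $f(z_n)\le-s<0$ along a subsequence. Lemma 1(d) gives points $x_n$ with $f(x_n)\le-s$, $\delta_n\psi(x_n)\le s/2$ and $\|x_n\|^2\le2st_n$. By Lemma 4, $\delta_n\le Ct_n^{q/2}$ along this subsequence. Thus (9) implies $f(z_n)\to0$, and Theorem 1(i) applies.

If (9) fails, then $\delta_n\le Ct_n^{q/2}$ along a subsequence. For the program (7), use the test point $(-s,\sqrt{st_n})$. By (8), along that subsequence,

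$$f(z_n)\le m_n\le-s+Cs^{2+q/2}+s/4+o(1).$$

For small fixed $s$, this is eventually below $-s/2$, so Theorem 1(ii) applies.

Finally, (9) and $\sum\tau_n^2<\infty$ force $q(1-\alpha)/2<\alpha-1/2$, that is, $\alpha>(q+1)/(q+2)$. Conversely, under this inequality, $\delta_n=n^\beta$ satisfies A3 and (9) for every $\beta\in(q(1-\alpha)/2,\ \alpha-1/2)$. ∎

### Proof of Theorem 3

We use four known facts. See [8] for (F1)–(F3) and [7] for (F4).

- **(F1)** The subanalytic sets, and the larger class of definable sets, are each closed under first-order definitions. A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in any definable family.
- **(F2)** A definable function of one real variable is eventually monotone.
- **(F3)** As $R\to\infty$, a subanalytic function of $R$ is either eventually zero or asymptotic to $aR^k$, with $a\ne0$ and $k\in\mathbb Q$.
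- **(F4)** If $\varphi(x,y)\ge0$ is subanalytic and integrable in $y$ for every $x$, then $\int\varphi(x,y)\,dy$ is definable.

By (F4), $\psi$ is definable, and by (F1) so are $z(\cdot,\cdot)$ and $m(\cdot,\cdot)$. Every deterministic sequence in this proof is therefore, for large $n$, the restriction of a definable function. By (F2), its coordinates are eventually monotone. In particular, $\Lambda\le0$ exists.

If $\Lambda<u<0$, Lemma 1(d) gives points with $f(x_n)\le u$ and $\psi(x_n)\to0$. Then $\eta_0\le u$ by (4). Hence $\Lambda\ge\eta_0$.

*The case $\Lambda>-\infty$.* By Lemma 1(b), $m_n$ is bounded. Take $S_n\equiv1$. Since $4\varepsilon_nt_n\to1$, Lemma 1(c), used in both directions, gives $\hat m_n-m_n\to0$. By Lemma 1(b), $\hat z_n/r_n$ is bounded. Thus $\hat m_n$ and $\hat z_n/r_n$ converge, and Lemma 3 applies. It shows that $X_n/\sqrt{t_n}$ is bounded and $H_n(X_n)-\hat m_n\to0$, so

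$$F_n(X_n)+\frac{\|X_n\|^2}{4t_n}-m_n\to0\quad\text{w.p.1}.$$

Let $N_n(x)=(\delta_n\psi(x)+\|x\|^2/(4t_n))^{1/2}$. Lemma 1(a) gives $\|X_n-z_n\|^2/t_n\to0$ and $N_n(X_n)-N_n(z_n)\to0$. Since $N_n(z_n)$ is bounded, we conclude that $f(X_n)-f(z_n)\to0$ and $\psi(X_n)=O(1/\delta_n)$.

*The case $\Lambda=-\infty$.* Take $S_n=|m_n|$ for large $n$. This sequence tends to infinity by Lemma 1(b), so it is eventually non-decreasing. Lemma 1(c) gives $S_{n+1}/S_n\le t_{n+1}/t_n$, so the rescaling is admissible. The resulting $\varepsilon_n$ is positive and tends to zero, so it is eventually non-increasing.

By Lemma 1(c), $\hat m_n/S_n$ lies between two negative constants. By Lemma 1(b), $\hat z_n/r_n$ is bounded. Both sequences therefore converge, and Lemma 3 gives

$$f(X_n)\le H_n(X_n)=\hat m_n+o(S_n)\to-\infty\quad\text{w.p.1}.\qquad∎$$

### Proof of Theorem 4

The function $\psi$ need not be subanalytic. We first show that it is comparable to a subanalytic function up to logarithmic factors.

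**Lemma 5.** *Under C1 there is a subanalytic function $\tilde\psi\ge0$ such that, whenever $R\ge1$, $\|x\|^2\le R$ and $0<\omega\le1/2$,*

$$\tilde\psi(x)\le\psi(x)\le C\big(\log(R/\omega)\big)^q\big(\tilde\psi(x)+\omega\big). \tag{21}$$

*Proof.* Let $\varphi(w,y)\ge0$ be subanalytic and, for each $w$, bounded in $y\in(0,1)$. Define

$$T\varphi(w)=\sup\{s|I|:\ s\ge0,\ I\subseteq(0,1)\text{ an interval},\ \varphi(w,\cdot)\ge s\text{ on }I\}.$$

By (F1), $T\varphi$ is subanalytic, and the sets $\{y:\varphi(w,y)\ge s\}$ have at most $K$ components for some fixed $K$. Their lengths are thus at most $K\,T\varphi(w)/s$. If $\varphi(w,\cdot)\le M$ and $\omega\le M$, integration over $s$ gives

$$T\varphi(w)\le\int_0^1\varphi(w,y)\,dy\le\omega+K\log(M/\omega)\,T\varphi(w).$$

Start with $\ell(x,y)\pi(y)$, apply $T$ successively in the $q$ coordinates of $y$, and call the result $\tilde\psi$. For $\|x\|^2\le R$, all the functions that arise are bounded by $M=C_0R$, for some $C_0\ge1$. Applying the last display $q$ times proves (21). ∎

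*Proof of Theorem 4.* For $\eta_0<u<0$, let $\Psi_u(R)$ be the minimum in (10), and let $\tilde\Psi_u(R)$ be the corresponding infimum of $\tilde\psi$. By Lemma 1(e), $\Psi_u(R)$ is finite for large $R$ and tends to zero. It is positive by compactness, since $\{f\le u\}$ misses $D$.

The inequalities (21) pass to these infima. Letting $\omega\to0$ shows that $\tilde\Psi_u(R)>0$. By (F3), $\tilde\Psi_u(R)\sim a_uR^{-k(u)}$ for some $a_u>0$ and some positive rational $k(u)$. Taking $\omega=\tilde\Psi_u(R)$ now gives

$$\Psi_u(R)=R^{-k(u)+o(1)}.$$

The function $k(u)=-\lim_R\log\Psi_u(R)/\log R$ is non-decreasing and definable. Its range is a definable subset of $\mathbb Q$, hence finite by (F1). So $k$ is a step function. Its intervals of constancy of positive length give the $v_j$ and $\kappa_j$, and (10) follows.

Suppose that $k(u)>\kappa$, and choose $\sigma\in(\kappa/k(u),1)$. Then

$$f(z_n)\le m_n\le u+\delta_n\Psi_u(t_n^\sigma)+t_n^{\sigma-1}/4\to u,$$

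so $\Lambda\le u$. On the other hand, if $\Lambda<u$, Lemma 1(d) gives $\Psi_u(2|u|t_n)\le|u|/(2\delta_n)$ for large $n$, which forces $k(u)\ge\kappa$. Thus $\kappa<\kappa_j$ implies $\Lambda\le v_{j-1}$, and $\kappa>\kappa_j$ implies $\Lambda\ge v_j$. Together with $\Lambda\in[\eta_0,0]$, this proves the description of $\Lambda$.

For the last assertion, choose

$$0<\kappa^-<\kappa_1\le\kappa_J<\kappa^+<\frac{\alpha-1/2}{1-\alpha}.$$

The sequences $\delta_n=t_n^{\kappa^-}$ and $\delta_n=t_n^{\kappa^+}$ satisfy A3 and C2, and give the limits $\eta_0$ and $0$ respectively.

Fix $v\in(\eta_0,0)$ and regard $n$ as a large real variable. By strong convexity, $\delta\mapsto f(z(\delta,1/(4t_n)))$ is continuous. It is below $v$ at $t_n^{\kappa^-}$ and above $v$ at $t_n^{\kappa^+}$. Let $\delta(n)$ be the least point between these two at which it equals $v$.

The function $\delta(\cdot)$ is definable and tends to infinity. The choice of $\kappa^+$ gives $\sum\gamma_n^2\delta(n)^2<\infty$, and the monotonicity conditions in A3 follow from (F2). For these gains, $f(z_n)=v$ for all large $n$. ∎

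### Proof of Proposition 2

We first show that, for some $\sigma>0$,

$$f(x)+\delta\psi(x)\ge-C\delta^{-\sigma},\qquad\|x\|\le1,\ \delta\ge1. \tag{22}$$

Under B1–B2, this follows from Lemma 4 with $\sigma=1/(q+1)$.

Under C1, consider the subanalytic function $\delta\mapsto\inf_{\|x\|\le1}(f+\delta\tilde\psi)\le0$. If it did not tend to zero, there would be points in the unit ball with $f(x_j)\le u<0$ and $\tilde\psi(x_j)\to0$. By (21), $\psi(x_j)\to0$, so a cluster point would be feasible with $f\le u$. This is impossible, and (22) follows from (F3).

Since $F_n$ is convex and $F_n(0)=0$, (22) gives $F_n(x)\ge-C\delta_n^{-\sigma}(1+\|x\|)$ for all $x$. Fix $x^*\in D^*$. By convexity and (11),

$$\mathsf E_n\|X_{n+1}-x^*\|^2\le(1+a_n)\|X_n-x^*\|^2+a_n-2\gamma_n\max\{0,F_n(X_n)\},$$

where $a_n=C(\tau_n^2+\gamma_n\delta_n^{-\sigma})$ is summable. By the Robbins–Siegmund theorem [15], w.p.1 the distance $\|X_n-x^*\|$ converges and the subtracted terms are summable.

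Since $\sum\gamma_n=\infty$, some subsequence has $\limsup F_n(X_n)\le0$. It is bounded, so it has a cluster point in $D^*$. W.p.1 the distances converge simultaneously for all $x^*$ in a countable dense subset of $D^*$, and hence for all $x^*\in D^*$. Applying this to the cluster point shows that the whole sequence converges to it. ∎
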